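# Which activation functions make extreme learning machine feasible? A necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine (ELM) draws its hidden neurons at random and fits only the output weights. Lin, Liu, Fang and Xu asked for a criterion that separates the activation functions for which this shortcut degrades the generalization capability from those for which it does not. We give such a criterion for neurons $\phi(w\cdot x+b)$ with continuous $\phi$, in every dimension $d\ge2$. ELM attains the minimax rate on a Hölder class for every sampling density if and only if $\phi$ is smooth, is not a polynomial, and satisfies $\|\phi^{(2k)}\|\le(Ak)^k\|\phi^{(k)}\|$ for all $k\ge1$ on each interval $[-R,R]$, with $A$ depending on $R$. When the condition holds, plain least squares is optimal with no logarithmic loss and with exponentially high confidence. The main work lies in the converse, which shows in particular that optimality forces a continuous activation to be real analytic. Analyticity is not sufficient: we exhibit a bounded, increasing, entire sigmoid for which ELM degrades. For activations that are not infinitely differentiable, the learning rate can fall to a power of the logarithm.

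## I. Introduction

An extreme learning machine is a feed-forward neural network (FNN) whose hidden parameters are sampled once and never trained. Learning then amounts to linear least squares. Much of its appeal comes from the principle, put forward by Huang, Chen and Siew [3], that the user may choose the activation function and the continuous sampling distribution almost at will. That principle concerns universal approximation, and says nothing about the number of neurons or samples needed.

The quantitative problem was taken up in a two-part study. In the first part [2], Liu, Lin, Fang and Xu found activations with which ELM matches the learning rate of a trained FNN. In the second [1], the same authors obtained a slower rate for Gaussian-type kernels of shrinking width, together with a conflict between accuracy and confidence that they called the uncertainty problem. They closed with Question 1, which asks for a general criterion dividing activation functions into those that degrade the generalization capability and those that do not.

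Later work has supplied sufficient conditions for the optimal approximation order $n^{-r/d}$, with $n$ neurons and targets of smoothness $r$. Liu, Mao and Xu [6] treated powers of ReLU in a bounded range of $r$. Fu and Wang [7] reached this order up to a logarithm for random tanh, logistic and erf neurons, with all directions sampled and a scale tuned to $n$. Ming and Yu [10] treated Fourier features, also with logarithmic oversampling. Closest to our condition, Li, Mao and Xu [8] used prescribed parameters and analytic activations whose Taylor coefficients have a geometric lower bound; see [9] for the sphere. We know of no earlier result that derives regularity of the activation from the optimality of ELM, which is what a classification requires.

This paper answers Question 1 of [1] for the standard neurons $\phi(w\cdot x+b)$. In accordance with the principle of [3], we regard an activation as free of degradation if ELM is rate optimal for every sampling density. We prove that for $d\ge2$ this property is equivalent to a doubling inequality for the derivatives of $\phi$. The result is a counterpart, for optimal rates with random neurons, of the theorem of Leshno, Lin, Pinkus and Schocken [4] that universality is equivalent to $\phi$ not being a polynomial.

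Section II states the criterion for approximation, and Section III turns it into a classification for learning. Section IV describes the two resulting classes. Section V contains the proofs, and Section VI concludes.

## II. A criterion for ELM approximation

### A. Extreme learning machine

Let $X=[-1,1]^d$. We write $\|\cdot\|_J$ for the uniform norm on a set $J$, put $\|\cdot\|=\|\cdot\|_X$, and measure distances in the uniform norm. The Lebesgue measure of $\Gamma$ is $|\Gamma|$. For a univariate function $g$ and $\theta=(w,b)\in\mathbf R^{d+1}$, set $g_\theta(x)=g(w\cdot x+b)$.

Throughout, $\phi:\mathbf R\to\mathbf R$ is continuous and $\theta_1,\theta_2,\dots$ are drawn independently from a distribution $\mu$. The hypothesis space of ELM is
$$\mathcal H_n=\operatorname{span}\{\phi_{\theta_1},\dots,\phi_{\theta_n}\}.$$
The output weights are unrestricted.

Write $r=u+v$ with an integer $u\ge0$ and $0<v\le1$. The class $\mathcal F^r$ consists of the functions on $X$ whose derivatives of orders $0,\dots,u$ are bounded by $1$, and whose derivatives of order $u$ are $v$-Hölder with constant $1$. For a subspace $\mathcal H\subset C(X)$, put
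$$e_r(\mathcal H)=\sup_{f\in\mathcal F^r}\operatorname{dist}(f,\mathcal H).$$
The best order attainable by an $n$-dimensional space is $n^{-r/d}$.

### B. The doubling condition

**Definition 1.** The function $\phi$ is *doubling on* a compact interval $J$ if its restriction to $J$ is infinitely differentiable, is not a polynomial, and satisfies
$$\|\phi^{(2k)}\|_J\le(Ak)^k\,\|\phi^{(k)}\|_J,\qquad k=1,2,\dots,\tag{1}$$
for some constant $A$. It is *doubling* if it is doubling on $[-R,R]$ for every $R>0$.

Our first theorem shows that the condition is sufficient. Let
$$\Omega_J=\{\theta:\ w\cdot x+b\in J\text{ for all }x\in X\}.$$

**Theorem 1.** *Let $d\ge1$ and let $\phi$ be doubling on $J$. Suppose that $\mu$ has a density and $\mu(\Omega_J)>0$. Then for all large $n$, with confidence at least $1-e^{-cn}$,*
$$e_r(\mathcal H_n)\le C_r\,n^{-r/d}\qquad\text{for all }r>0.$$
*The constants $c>0$ and $C_r$ do not depend on $n$.*

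Thus a doubling activation has no uncertainty problem: the best order of accuracy and exponentially high confidence hold together.

The converse needs only uniform distributions on dilates of the box
$$\Theta=\{(w,b):\ 10\le w_1\le20,\ \ |w_2|,\dots,|w_d|\le1,\ \ |b|\le\tfrac12\}.\tag{2}$$

**Theorem 2.** *Let $d\ge2$ and $r,R>0$, and let $\mu$ be uniform on $R\Theta$. Suppose that for some $C_*$ and $p_*>0$,*
$$\mathbf P\{e_r(\mathcal H_n)\le C_*n^{-r/d}\}\ge p_*$$
*for all large $n$. Then $\phi$ is doubling on $[-R,R]$.*

The mechanism is as follows. Neurons from $\Theta$ point in a limited range of directions, so they can produce oscillations in a missing direction only with exponentially large output weights. Optimal approximation therefore requires a fixed fraction of the neurons to be exponentially close to the span of the others. We show that this much redundancy forces (1).

## III. The generalization capability of ELM

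### A. The learning problem

Fix $M\ge2$. Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ on $X\times[-M,M]$. Denote its regression function by $f_\rho$, its input marginal by $\rho_X$, and the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$. For a finite-dimensional space $\mathcal H\subset C(X)$, let
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{3}$$
Ties may be broken by any measurable rule, for instance by the generalized inverse. As in [1], the prediction is $\pi_Mf_{\mathbf z}$, where $\pi_M$ truncates to $[-M,M]$. Its worst-case risk is
$$\mathcal R_m(\mathcal H)=\sup_{\rho:\,f_\rho\in\mathcal F^r}\mathbf E_{\rho^m}\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2.$$
The benchmark is the minimax rate $m^{-2r/(2r+d)}$ [13].

The supremum in $\mathcal R_m(\mathcal H_n)$ is taken after the hidden layer has been drawn. Probabilities of events involving it refer to the hidden layer, and may be read as outer probabilities.

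### B. The classification

The next proposition determines the risk from the approximation error and the dimension. Part (a) is due to Mourtada, Vaškevičius and Zhivotovskiy [12].

**Proposition 1.** *Let $k=\dim\mathcal H$.*

*(a) $\mathcal R_m(\mathcal H)\le e_r(\mathcal H)^2+8M^2k/(m+1)$.*

*(b) $\mathcal R_m(\mathcal H)\ge\frac13\min\{1,k/m\}$.*

*(c) If $m\ge16(k+1)\log(2k+2)$, then $\mathcal R_m(\mathcal H)\ge e_r(\mathcal H)^2/256$.*

We can now state the main result.

**Theorem 3.** *Let $d\ge2$ and let $\phi$ be continuous.*

*(i) Suppose that $\phi$ is doubling. Let $\mu$ be any distribution with a density, let $r>0$, and take $n=\lceil m^{d/(2r+d)}\rceil$. Then for all large $m$, with confidence at least $1-e^{-cn}$,*
$$\mathcal R_m(\mathcal H_n)\le Cm^{-\frac{2r}{2r+d}}.\tag{4}$$

*(ii) Suppose that $\phi$ is not doubling. Then there is a uniform distribution $\mu$ on a box such that, for every $r>0$ and every $C>0$,*
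$$\liminf_{m\to\infty}\mathbf P\Big\{\inf_{n\ge1}\mathcal R_m(\mathcal H_n)\le Cm^{-\frac{2r}{2r+d}}\Big\}=0.\tag{5}$$

In (5), the number of neurons may be chosen with hindsight and may exceed the number of samples. Since (1) involves neither $r$ nor $d$, an activation that is free of degradation for one smoothness in one dimension $d\ge2$ is free of it for all of them.

## IV. The two classes of activation functions

The familiar analytic activations belong to the favorable class.

**Proposition 2.** *The functions $\tanh$, the logistic sigmoid, $\arctan$, softplus, SiLU, $e^{-t^2}$, $\operatorname{erf}$, GELU, $\sin$ and $\exp$ are doubling.*

Every doubling function is real analytic, by Lemma 3 below. However, analyticity and a sigmoidal shape do not prevent degradation.

**Proposition 3.** *Let $\lambda_j=j\,2^{3^j}$. The function*
$$\phi(t)=\int_0^te^{-s^2}\Big(2+\sum_{j\ge1}e^{-j\lambda_j}\cos\lambda_js\Big)\,ds$$
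*is entire, and is bounded and strictly increasing on $\mathbf R$, but it is not doubling.*

For this activation, the construction of Mhaskar [5] gives $n$ prescribed neurons with approximation error $O(n^{-r/d})$. By Proposition 1(a), they attain the minimax rate. The loss in (5) is therefore caused by the random assignment.

For activations such as ReLU, leaky ReLU, ELU and softsign, the loss can be severe.

**Theorem 4.** *Let $d\ge2$ and $r>0$, and suppose that $\phi\notin C^\infty(\mathbf R)$. There are a uniform distribution $\mu$ on a box and a sequence $m\to\infty$ along which, with probability tending to one,*
$$\inf_{n\ge1}\mathcal R_m(\mathcal H_n)\ge c(\log m)^{-2r}.$$

An activation in the unfavorable class may still work well with a suitable distribution, and Theorem 1 provides a remedy of this kind. For example, ELU is doubling on $[-2,-1]$. It therefore attains (4) for every $r$ under Gaussian sampling, although Theorem 4 applies to it as well.

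## V. Proofs

Constants $C,c>0$ may change from line to line. They never depend on $n$, $m$, a polynomial degree or an order of differentiation. Factors that are polynomial in $k\ge1$ are absorbed into $C^k$. We write $E_N(J)$ for the distance on $J$ from $\phi$ to the polynomials of degree at most $N$.

### A. Proof of Theorem 1

We need four lemmas. The first combines the Remez inequality of Brudnyi and Ganzburg [14] with Bernstein's bound for the growth of a polynomial off an interval [17].

**Lemma 1.** *Let $\Omega\subset\mathbf R^p$ and $U\subset\mathbf C^p$ be bounded, and let $\eta>0$. There is $C$ such that $\|q\|_U\le C^l\|q\|_\Gamma$ for every complex polynomial $q$ of degree at most $l$ and every $\Gamma\subset\Omega$ with $|\Gamma|\ge\eta$.*

By Cauchy's inequalities, the Taylor coefficients of $q$ at points of $\Omega$ obey a bound of the same form. Applying the lemma to a sublevel set also shows that $|q|\ge C^{-l}\|q\|_U$ on at least half of any fixed cube.

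The second lemma is the classical propagation of smallness from a measurable set; see [15].

**Lemma 2.** *Let $\Omega\subset\mathbf R^p$ be a convex body, $U\subset\mathbf C^p$ a connected open set containing $\Omega$, $U'\subset U$ a compact set, and $\eta>0$. There are $C$ and $\gamma\in(0,\frac12]$ with the following property. Let $\Phi$ be a holomorphic map from $U$ to a complex Banach space. If $\|\Phi\|\le B$ on $U$, and $\|\Phi\|\le\delta$ on a subset of $\Omega$ of measure at least $\eta$, then $\|\Phi\|\le C\delta^\gamma B^{1-\gamma}$ on $U'$.*

*Proof.* By composing with functionals and normalizing, assume that $\Phi$ is scalar and $\delta<B=1$. Tile $\mathbf R^p$ by cubes of small side $s$. The given subset fills a fraction of some cube $Q$ that is bounded below independently of $s$.

On $Q$, a Taylor polynomial of degree $l\ge1$ approximates $\Phi$ within $(Cs)^l$. Lemma 1, rescaled to $Q$, gives $\|\Phi\|_Q\le C^l(\delta+(Cs)^l)$ with $C$ independent of $s$. Fixing $s$ small and optimizing $l$ yields $\|\Phi\|_Q\le C\delta^c$. The two-constants theorem, applied in each variable and then along a chain of polydiscs, carries this estimate to $U'$ with a smaller exponent. ∎

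**Lemma 3.** *Let $\phi$ be doubling on $J$, and put $M_k=\|\phi^{(k)}\|_J/k!$. Then*
$$0<M_k\le C^kM_j\qquad(0\le j\le k).\tag{6}$$
*Moreover, $\phi|_J$ extends holomorphically to a bounded convex complex neighborhood $U$ of $J$. For each $j\ge0$ there is a polynomial $p_j$ of degree less than $j$, with $p_0=0$, such that this extension satisfies*
$$\|\phi-p_j\|_U\le C^{j+1}M_j.\tag{7}$$

*Proof.* Each $M_k$ is positive because $\phi|_J$ is not a polynomial. We may assume $A\ge1$. For $j\ge1$, (1) gives $M_{2j}\le A^jM_j$, and hence $M_{2^lj}\le A^{2^lj}M_j$.

Let $q$ be the Taylor polynomial of degree $j-1$ of $\phi^{(j)}/j!$ at $t\in J$. Taylor's formula gives
$$\|q\|_J\le M_j+\tbinom{2j}{j}|J|^jM_{2j}\le C^jM_j.$$
The Taylor coefficients of $q$ at $t$ are $\binom kj\phi^{(k)}(t)/k!$ for $j\le k<2j$. By Lemma 1, $M_k\le C^jM_j$ in this range. Together with the dyadic estimate, this proves (6) for $j\ge1$. The case $j=0$ follows from $M_1\le CM_0$.

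By (6), $\phi|_J$ is analytic. For $t\in J$ and $|z|\le1/(4C)$, its extension satisfies
$$\frac{|\phi^{(j)}(t+z)|}{j!}\le\sum_{k\ge j}\binom kjM_k|z|^{k-j}\le2(2C)^jM_j.$$
Taylor's formula at a fixed point of $J$ now gives (7). ∎

The last lemma is the $\varepsilon$-net theorem [16], applied to a class of VC dimension at most $v$.

**Lemma 4.** *Let $\mathcal Z$ be a space of polynomials in $\theta$ with $\dim\mathcal Z<v$. Let $\Gamma_0$ be measurable, $a\in\mathbf R$, $\varepsilon>0$ and $n\ge\max\{v,8/\varepsilon\}$. With confidence at least $1-2(2en/v)^v2^{-\varepsilon n/2}$, every set $\Gamma_0\cap\{G>a\}$ with $G\in\mathcal Z$ and $\mu$-measure greater than $\varepsilon$ contains one of $\theta_1,\dots,\theta_n$.*

*Proof of Theorem 1.* Choose $\Gamma_0\subset\Omega_J$ of measure $4\eta>0$ on which the density of $\mu$ is at least some $c_0>0$. Let $K=\lfloor c_1n^{1/d}\rfloor$, and let $q_K$ be a best approximation to $\phi$ on $J$ of degree at most $K$. The space
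$$\mathcal Z=\operatorname{span}\{w^\alpha q_K^{(|\alpha|)}(b):\ |\alpha|\le K\}$$
has dimension at most $(K+1)^d$. Apply Lemma 4 with $a=E_K(J)$ and $\varepsilon=c_0\eta$. If $c_1$ is small and $n$ is large, its conclusion holds with confidence at least $1-e^{-cn}$. We work on this event.

Let $\nu$ be a signed measure on $X$ of total variation at most one that annihilates $\mathcal H_n$. Define
$$F(\theta)=\int\phi_\theta\,d\nu,\qquad G(\theta)=\int(q_K)_\theta\,d\nu.$$
Then $G\in\mathcal Z$, $|F-G|\le a$ on $\Omega_J$, and $F(\theta_i)=0$ for $i\le n$. Neither of the sets $\Gamma_0\cap\{\pm G>a\}$ contains a sample, so each has Lebesgue measure at most $\eta$. Hence $|F|\le2E_K(J)$ on a set $\Gamma\subset\Omega_J$ with $|\Gamma|\ge2\eta$.

Fix $0\le j\le K$. By (7) and Bernstein's theorem on the approximation of analytic functions [17],
$$\|F\|_\Gamma\le2E_K(J)\le C^{j+1}M_je^{-cK}.$$
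The function $F|_{\Omega_J}$ extends holomorphically to a fixed complex neighborhood of $\Omega_J$. There it differs by at most $C^{j+1}M_j$ from the polynomial $\int(p_j)_\theta\,d\nu$, whose degree is less than $j$. This polynomial is thus bounded by $C^{j+1}M_j$ on $\Gamma$. By Lemma 1, it has a bound of the same form on the whole neighborhood, and so does $F$. Lemma 2 then gives
$$|F|\le C^{j+1}M_je^{-c_2K}$$
on a smaller fixed neighborhood of $\Omega_J$.

Choose $b\in J$ with $|\phi^{(j)}(b)|=j!M_j$. The point $(0,b)$ lies in $\Omega_J$, and for $|\alpha|=j$,
$$\partial_w^\alpha F(0,b)=\phi^{(j)}(b)\int x^\alpha d\nu.$$
Cauchy's inequality yields $|\int x^\alpha d\nu|\le C^{j+1}e^{-c_2K}$.

If $c_3$ is small, every polynomial $q$ of degree at most $c_3K$ therefore satisfies $|\int q\,d\nu|\le e^{-c_2K/2}\|q\|$, by Lemma 1. The Hahn–Banach theorem gives $\operatorname{dist}(q,\mathcal H_n)\le e^{-c_2K/2}\|q\|$. By Jackson's theorem, each $f\in\mathcal F^r$ is within $C_rK^{-r}$ of such a polynomial with $\|q\|\le2$. This proves Theorem 1. ∎

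### B. Proof of Theorem 2

Replacing $\phi$ by $\phi(R\,\cdot)$, we may take $R=1$. Put $L=d+20$, so that $|w|_1+|b|\le L$ on $\Theta$. Write $E_N=E_N([-1,1])$, and split vectors as $x=(x_1,x')$. The *slope* of $\theta$ is $w_2/w_1$.

The proof uses five lemmas. The first expresses the instability familiar from limited-angle tomography [18], in a form that loses only a constant factor.

**Lemma 5.** *There is $c_0=c_0(d,r)>0$ with the following property. For each integer $T\ge1$ and each subspace $Y\subset C(X)$ with $\dim Y\le T^d$, some $f\in\mathcal F^r$ satisfies*
$$\Big\|f-g-\sum_ja_j\phi_{\theta_j}\Big\|\ge c_0T^{-r}-e^{-3T}E_T\sum_j|a_j|\tag{8}$$
*for all $g\in Y$ and all finite families $a_j\in\mathbf R$, $\theta_j\in\Theta$.*

*Proof.* Let $a=1/(6L)$ and $X_i=[-ia,ia]^d$ for $i=1,2,3$. Then $|w\cdot x+b|\le1$ for $\theta\in\Theta$ and $x\in X_3$. Let $h=\varepsilon/T$, where $\varepsilon\le a/6$ will be fixed below. Define
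$$Df(x)=\frac1{4h}\int_{-h}^h\big[f(x+s\mathbf e_1+h\mathbf e_2)-f(x+s\mathbf e_1-h\mathbf e_2)\big]ds.$$
The operator $W=-D^2$ has Fourier multiplier $\omega(h\xi)$, where
$$\omega(\xi)=(\sin\xi_1/\xi_1)^2\sin^2\xi_2\in[0,1].$$
We sharpen it with the usual majority polynomial:
$$S=\sum_{j=T+1}^{2T+1}\binom{2T+1}jW^j(I-W)^{2T+1-j}.$$
The multiplier of $S$ lies in $[0,1]$, and is at least $\frac12$ where $\omega(h\xi)\ge\frac12$. The kernel of $S$ is supported in $X_1$. Since $D$ lowers degrees, $S$ annihilates polynomials of degree at most $T$.

Let $\psi$ be bounded and continuous on $\mathbf R$, and let $\theta\in\Theta$. The function $D\psi_\theta$ is again a function of $w\cdot x+b$. It equals $1/(4hw_1)$ times the difference of two integrals of $\psi$, over intervals shifted by $2h|w_2|$. Its norm is thus at most $(|w_2|/w_1)\|\psi\|_{\mathbf R}\le\|\psi\|_{\mathbf R}/10$. It follows that
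$$\|S\psi_\theta\|_{\mathbf R^d}\le4^T100^{-T-1}(1.01)^T\|\psi\|_{\mathbf R}\le e^{-3T}\|\psi\|_{\mathbf R}.$$
Take for $\psi$ the remainder of a best approximation of degree $T$ to $\phi$ on $[-1,1]$, extended by constants. We obtain $\|S\phi_\theta\|_{X_2}\le e^{-3T}E_T$.

Now fix $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|_2=1$. There are $P\ge(a/h)^d$ cells $h(i+[0,1]^d)$, $i\in\mathbf Z^d$, inside $X_1$. The corresponding functions $\chi_i=\chi(\cdot/h-i)$ are orthogonal, and $\|\chi_i\|_2^2=h^d$. Since $\widehat\chi$ is entire and not identically zero, it has positive energy on $\{\omega\ge\frac12\}$. Hence $\|S\chi_i\|_2^2\ge\beta h^d$ for a fixed $\beta>0$. Choose $\varepsilon$ so small that $\beta P\ge2T^d$.

Let $\Pi$ be the orthogonal projection of $L^2(X_2)$ onto $(SY)|_{X_2}$. The operator $\Pi S$ is a contraction of rank at most $T^d$, so $\sum_i\|\Pi S\chi_i\|_2^2\le T^dh^d$. For a small constant $c$, all the functions $f=ch^r\sum_i\pm\chi_i$ belong to $\mathcal F^r$. Averaging over the signs, we find one with
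$$\|(I-\Pi)Sf\|_{L^2(X_2)}^2\ge c^2h^{2r}(\beta P-T^d)h^d\ge c_0^2T^{-2r}.$$
The map $(I-\Pi)S:C(X)\to L^2(X_2)$ has norm at most one, because $|X_3|\le1$, and it annihilates $Y$. Applying it to the function in (8) proves the lemma. ∎

We next give a name to the redundancy that Lemma 5 will produce.

**Definition 2.** A function $g\in C([-L,L])$ is *$(n,\delta,\eta)$-compressible* if there is a subspace $V\subset C(X)$ with $\dim V\le n$ such that
$$|\{\theta\in\Theta:\ \operatorname{dist}(g_\theta,V)\le\delta\}|\ge\eta.$$

Subtracting a polynomial of degree at most $N$ from $g$ increases the required dimension by at most $(N+1)^d$. Compressibility also passes to all smaller scales.

**Lemma 6.** *If $\phi$ is $(n,\delta,\eta)$-compressible, $|t|\le3$ and $0<\ell\le\frac12$, then $\psi(s)=\phi(t+\ell s)$ is $(n,\delta,\eta/20)$-compressible.*

*Proof.* Let $V$ and $\Gamma\subset\Theta$ be the space and the set in Definition 2. For $|u|\le\frac12$ we have $u\mathbf e_1+\ell X\subset X$ and
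$$\phi_\theta(u\mathbf e_1+\ell x)=\psi(w\cdot x+\tilde b),\qquad\tilde b=(w_1u+b-t)/\ell.$$
For each $\theta$, the values of $u$ with $|\tilde b|\le\frac12$ form a subinterval of $[-\frac12,\frac12]$ of length at least $\ell/20$. By Fubini's theorem, there is one $u$ for which $|\tilde b|\le\frac12$ on a subset of $\Gamma$ of measure at least $\eta\ell/20$. The map $\theta\mapsto(w,\tilde b)$ has Jacobian $1/\ell$ and sends this subset into $\Theta$. The space $\{v(u\mathbf e_1+\ell\,\cdot):v\in V\}$ has the required property. ∎

The next lemma is the central step. Analytic activations are known to give rapidly decaying singular values [10], [11], and the lemma is a converse to this fact. It uses the observation, basic to [4] and [5], that differentiating a neuron in its weights produces monomials. Since $g$ is only continuous, we apply this to its Cauchy transform.

**Lemma 7.** *Given $C_0,\eta>0$, there are $\sigma\in(0,1)$ and $C$ with the following property. Let $N\ge1$ and $\|g\|_{[-L,L]}\le1$. Suppose that $g$ is $(C_0T^d,e^{-T},\eta)$-compressible for every integer $T\ge N$. Then $g|_{(-\sigma,\sigma)}$ extends holomorphically to $\{|\zeta|<\sigma\}$, and the extension is bounded by $C^N$.*

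*Proof.* For $\operatorname{Im}\zeta>0$, put
$$F(\zeta)=\frac1{\pi\mathrm i}\int_{-L}^L\frac{g(t)}{t-\zeta}\,dt.$$
Its real part is the Poisson integral of $g$, and
$$|F^{(j)}(\zeta)|/j!\le(\operatorname{Im}\zeta)^{-j}\qquad(j\ge1).\tag{9}$$
We shall improve (9) by an exponential factor at one point $\mathrm iy$. The Taylor series at that point will then converge across the real axis.

Let $y>0$ be small, and such that $\tau=y/(16(d+1))$ is the reciprocal of an integer. Let $K$ be an integer with $k=\lfloor K/2\rfloor\ge\max\{N,1/y\}$. Set
$$\Psi(\zeta)=y^KF^{(K)}(\zeta)/K!.$$
Until $y$ is fixed in Step 4, all constants depend only on $d$, $C_0$ and $\eta$.

*Step 1: a holomorphic family of neurons.* Define
$$Z=\{z\in\mathbf C\times\mathbf R^{d-1}:\ \operatorname{Re}z\in[-\tfrac12,\tfrac12]^d,\ \ y/40\le\operatorname{Im}z_1\le y\},$$
$$\Phi(\theta)(z)=y^kF^{(k)}(w\cdot z+b)/k!,\qquad z\in Z.$$
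For $\theta\in\Theta$ we have $\operatorname{Im}(w\cdot z+b)\ge y/4$. On the complex polydisc of radius $2\tau$ about $\theta$, this imaginary part is at least $y/8$. There $\Phi$ is a holomorphic map into $C(Z)$, and $\|\Phi\|_Z\le8^k$.

For $f\in C(X)$, let
$$\Lambda f(z)=\frac{y^k}{\pi\mathrm i}\int_{-1}^1\frac{f(s,z')}{(s-z_1)^{k+1}}\,ds.$$
As in (9), $\|\Lambda f\|_Z\le40^k\|f\|$. Substitute $t=w_1s+w'\cdot z'+b$ in $w_1^{-k}\Lambda g_\theta(z)$. The result is the integral defining $\Phi(\theta)(z)$, except for a part on which $|t-\operatorname{Re}(w\cdot z+b)|\ge5$. Hence
$$\|\Phi(\theta)-w_1^{-k}\Lambda g_\theta\|_Z\le y^k.$$

Use the hypothesis with $T=\lceil k\log(4/y)\rceil$, and let $V'$ be the complex span of $\Lambda V$. On a set $\Gamma\subset\Theta$ with $|\Gamma|\ge\eta$, we obtain
$$\operatorname{dist}(\Phi(\theta),V')\le2y^k,\qquad\text{where }\dim V'\le Ck^d\log^d(4/y).\tag{10}$$

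*Step 2: many functions close to $V'$.* Partition $\Theta$ into cubes of side $\tau$. Call a cube good if $\Gamma$ fills at least the fraction $\eta/(2|\Theta|)$ of it. The good cubes have total volume at least $\eta/2$.

Among their centers, choose a maximal family $\theta^i=(w^i,b^i)$, $1\le i\le Q$, whose slopes $s_i$ differ pairwise by at least $\sqrt y$. Every good cube lies in one of the sets $\{\theta\in\Theta:|w_2/w_1-s_i|\le2\sqrt y\}$, and each of these has volume at most $C\sqrt y$. Therefore
$$cy^{-1/2}\le Q\le2y^{-1/2}\le2^k.$$

Apply Lemma 2 to $\Phi$ modulo $V'$ near $\theta^i$, after rescaling by $\tau$. The resulting exponent $\gamma\in(0,\frac12]$ does not depend on $y$ or $k$. By Cauchy's inequality, for $|\alpha|=K-k$,
$$\operatorname{dist}(\partial_\theta^\alpha\Phi(\theta^i),V')\le(K-k)!\,\tau^{-(K-k)}(Cy^\gamma)^k.$$
For $|\beta|\le k$, we have
$$\partial_w^\beta\partial_b^{K-k-|\beta|}\Phi(\theta)(z)=z^\beta y^kF^{(K)}(w\cdot z+b)/k!.$$
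Since $y/\tau$ is constant and $K-k\le k+1$, it follows that
$$\operatorname{dist}\big(z^\beta\,\Psi(w^i\cdot z+b^i),V'\big)\le(Cy^\gamma)^k.\tag{11}$$

Let $l=\lfloor\gamma k/2\rfloor$. The number of pairs $(i,\beta)$ with $|\beta|\le l$ is at least $cy^{-1/2}k^d$. For small $y$ this exceeds $\dim V'$, by (10). The approximants in (11) are therefore linearly dependent. Normalize a linear relation among them so that its largest coefficient has modulus one. We get polynomials $p_i$ of degree at most $l$, with coefficients of modulus at most one, such that
$$\Big|\sum_{i=1}^Qp_i(z)\Psi(w^i\cdot z+b^i)\Big|\le(Cy^\gamma)^k\qquad(z\in Z).\tag{12}$$
After relabeling, $p_1$ has a coefficient of modulus one.

*Step 3: isolating one direction.* Let $v=\mathbf e_2-s_1\mathbf e_1$. Then $w^1\cdot v=0$, while $|w^i\cdot v|\ge\sqrt y$ for $i\ne1$. Fix $z\in Z$ with $\operatorname{Re}z\in[-\frac14,\frac14]^d$. Then $z+uv\in Z$ for $u\in I=[-\frac14,\frac14]$. Put
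$$\zeta_i=w^i\cdot z+b^i,\qquad q_i(u)=p_i(z+uv).$$
Evaluate the sum in (12) at $z+uv$, multiply by $(1-16u^2)^k\,\overline{q_1(u)}$, and integrate over $I$. The result has modulus at most $(Cy^\gamma)^k\|q_1\|_I$.

By Lemma 1, the term $i=1$ has modulus
$$|\Psi(\zeta_1)|\int_I(1-16u^2)^k|q_1|^2du\ge C^{-k}|\Psi(\zeta_1)|\,\|q_1\|_I^2.$$
For $i\ne1$, the polynomial $P_i=(1-16u^2)^k\,\overline{q_1}\,q_i$ has degree at most $4k$ and vanishes to order $k$ at both ends of $I$. Lemma 1 gives $\|P_i^{(k)}\|_I\le k!\,C^k\|q_1\|_I$. Integrating by parts $k$ times and using (9), we bound the $i$th term by
$$y^{-k/2}\cdot k!\,C^k\|q_1\|_I\cdot\frac{y^K(K-k)!}{K!}\Big(\frac4y\Big)^{K-k}\le(C\sqrt y)^k\|q_1\|_I.$$
Since $Q\le2^k$, $\gamma\le\frac12$ and $|p_1(z)|\le\|q_1\|_I$, we conclude that
$$|p_1(z)\,\Psi(w^1\cdot z+b^1)|\le(Cy^\gamma)^k.\tag{13}$$

*Step 4: removing the polynomial.* Use $(\zeta,z')$ as coordinates, where $\zeta=w^1\cdot z+b^1$. Inequality (13) holds for $\zeta$ in the disc $\Delta=\{|\zeta-\mathrm iy|\le y/2\}$ and for real $z'$ with $|z'|_\infty\le1/(4d)$.

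The maximum of $|p_1|$ on the unit polydisc in $z$ is at least one. Passing from $\Delta$ to a disc of fixed radius increases the maximum of a polynomial of degree $l$ by a factor of at most $(C/y)^l$. With Lemma 1 in the variables $z'$, this gives an admissible $z'$ for which $q(\zeta)=p_1(z)$ satisfies $\|q\|_\Delta\ge(cy)^l$.

We also have
$$|\Psi(\mathrm iy)|\,\|q\|_\Delta\le2^l\|q\Psi\|_\Delta.$$
To see this, rescale $\Delta$ to the unit disc and factor $q$. The function $\log|\Psi|$ is subharmonic, and the mean of $\log|\zeta-a|$ over the unit circle is $\log\max\{1,|a|\}\ge\log((1+|a|)/2)$. Averaging $\log|q\Psi|$ over the circle gives the inequality.

Together with (13), these bounds yield $|\Psi(\mathrm iy)|\le(Cy^{\gamma/2})^k$. Now fix $y$ so small that $Cy^{\gamma/2}\le\frac18$. Then
$$|F^{(K)}(\mathrm iy)|/K!\le(2y)^{-K}\qquad\text{for all }K\ge CN.$$
The Taylor series of $F$ at $\mathrm iy$ thus converges on $|\zeta-\mathrm iy|<2y$. Using (9) for $1\le K<CN$, we see that its sum is bounded by $C^N$ on $|\zeta-\mathrm iy|\le3y/2$. The function $\frac12\big(F(\zeta)+\overline{F(\bar\zeta)}\big)$ is the required extension, with $\sigma=y/2$. ∎

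Once analyticity is known, a simpler version of this argument gives polynomial approximation at arbitrarily fine precision.

**Lemma 8.** *Given $C_0,\eta>0$, there are an integer $C_1\ge1$ and constants $C$ and $\gamma\in(0,\frac12]$ with the following property. Let $g$ be holomorphic and bounded by $B$ on $\{|\zeta|<3L\}$, and real on the real axis. If $N\ge1$ and $g$ is $(C_0N^d,\delta,\eta)$-compressible, then on $[-1,1]$ it is within $C^N\delta^\gamma B^{1-\gamma}$ of a polynomial of degree at most $C_1N$.*

*Proof.* Choose $C_1$ so that $K=C_1N$ satisfies $\binom{K+d}d>C_0N^d$ for all $N$, and put $\Psi=g^{(K)}/K!$. The map $\theta\mapsto g_\theta$ is holomorphic and bounded by $B$ within sup-distance $2$ of $\Theta$. Apply Lemma 2 to it modulo the complexification of $V$, and take derivatives of order $K$ at $(15,0,\dots,0)$. This gives
$$\operatorname{dist}(x^\beta\Psi(15x_1),V)\le C\delta^{\gamma_1}B^{1-\gamma_1}\qquad(|\beta|\le K).$$
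By counting dimensions, there is a polynomial $p$ of degree at most $K$, with largest coefficient of modulus one, such that $|p(x)\Psi(15x_1)|\le C^K\delta^{\gamma_1}B^{1-\gamma_1}$ on $X$.

By Lemma 1, $|p|\ge C^{-K}$ on half of $X$. Hence $|\Psi|\le C^K\delta^{\gamma_1}B^{1-\gamma_1}$ on half of $[-15,15]$. Cauchy's inequality gives $|\Psi|\le B$ on $|\zeta|<3L-1$. A second use of Lemma 2 yields $\|\Psi\|_{[-1,1]}\le C^K\delta^\gamma B^{1-\gamma}$, and Taylor's formula completes the proof. ∎

The last lemma is a growth estimate in the spirit of Borel's lemma for increasing functions.

**Lemma 9.** *Let $A>0$ and $\gamma,\kappa\in(0,1)$. Let $u:[1,3]\to[0,\infty)$ be nondecreasing, with $u(1)=0$. Suppose that*
$$u(s+\kappa h)\le A+\max\{u(s),(1-\gamma)u(s+h)\}$$
*whenever $s\ge1$, $h>0$ and $s+2h\le3$. Then $u(1+\kappa)\le H:=2Aq/\gamma$, where $q=\lceil2/\kappa\rceil$.*

*Proof.* Call an admissible pair $(s,h)$ steep if $u(s+\kappa h)>\max\{H,u(s)+A\}$. For a steep pair the hypothesis gives $u(s+\kappa h)\le A+(1-\gamma)u(s+h)$, and so
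$$u(s+h)-u(s+\kappa h)\ge\gamma u(s+h)-A>qA.$$
Cut $[s+\kappa h,s+h]$ into $q$ equal pieces. On one of them, written $[s',s'+\kappa h']$, the function $u$ increases by more than $A$. Here $s'\le s+h$ and $h'\le h/2$, so $(s',h')$ is admissible. It is also steep, and $u(s'+\kappa h')>u(s+\kappa h)+A$.

Repeating this step contradicts $u(3)<\infty$. Hence no pair is steep, and the pair $(1,1)$ gives the claim. ∎

*Proof of Theorem 2.* First, $E_T>0$ for every $T$. Otherwise Lemma 5 with $Y=\{0\}$ would bound $e_r(\mathcal H_n)$ below by a positive constant. Thus $\phi$ is not a polynomial on $[-1,1]$.

*Optimality implies compressibility.* Let $n=C_0T^d$, where the integer $C_0$ is so large that $C_*n^{-r/d}\le c_0T^{-r}/2$. Let $\delta_j$ be the distance from $\phi_{\theta_j}$ to the span of the other $n-1$ neurons. Call the $j$th neuron redundant if $\delta_j\le e^{-T}E_T$.

We claim that, for large $T$, the event $e_r(\mathcal H_n)\le C_*n^{-r/d}$ forces more than $T^d$ neurons to be redundant. If not, apply Lemma 5 to the span $Y$ of the redundant neurons. A best approximation $\sum a_j\phi_{\theta_j}$ to the resulting $f$ has norm at most $2$, so $|a_j|\delta_j\le2$ for every $j$. Each nonredundant neuron therefore has $|a_j|\le2e^T/E_T$. Then (8) gives
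$$c_0T^{-r}/2\ge c_0T^{-r}-2ne^{-2T},$$
which is false for large $T$.

By exchangeability, the last neuron is redundant with probability at least $p_*/C_0$. By Fubini's theorem, the same bound holds for some fixed choice of the first $n-1$ neurons. So there are $T_0$ and $\eta>0$ such that
$$\phi\text{ is }(C_0T^d,\ e^{-T}E_T,\ \eta)\text{-compressible for all }T\ge T_0.\tag{14}$$

*Local estimates.* Fix $N\ge T_0$, $|t|\le3$ and $0<h\le1$. Let $p$ be a best approximation of degree at most $N$ to $\phi$ on $[t-h,t+h]$, and put
$$B=E_N+E_N([t-h,t+h]).$$
The function $g(s)=(\phi-p)(t+hs/L)/B$ is bounded by $1$ on $[-L,L]$. By (14) and Lemma 6, it is $((C_0+2^d)T^d,e^{-T},\eta/20)$-compressible for all $T\ge N$. By Lemma 7, $\phi-p$ extends holomorphically near $t$, with
$$|\phi-p|\le C^NB\qquad\text{on }|\zeta-t|<\sigma h/L.\tag{15}$$
Let $\kappa=\sigma/(3L^2)$. Apply Lemma 8 to $(\phi-p)(t+\kappa hs)$, using (15), Lemma 6, and (14) with $T=N$. This gives
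$$E_{C_1N}([t-\kappa h,t+\kappa h])\le C^NE_N^\gamma B^{1-\gamma}.\tag{16}$$
The constants in (15) and (16) are independent of $N$, $t$ and $h$.

*Comparison of intervals.* Define $u(s)$ on $[1,3]$ by $E_N([-s,s])=e^{Nu(s)}E_N$. Let $s\ge1$, $h>0$ and $s+2h\le3$. For $t=\pm s$, the right side of (16) is at most
$$\delta=C^Ne^{(1-\gamma)Nu(s+h)}E_N.$$
Let $p_s$ be a best approximation of degree at most $N$ to $\phi$ on $[-s,s]$. On $[s-\kappa h,s+\kappa h]$, the function $\phi-p_s$ is within $\delta$ of a polynomial of degree at most $C_1N$. That polynomial is bounded by $E_N([-s,s])+\delta$ on the left half of the interval. By Lemma 1, rescaled, it is bounded by $C^N$ times this quantity on the right half. The same argument applies at $-s$, so
$$E_N([-s-\kappa h,s+\kappa h])\le C^N\big(E_N([-s,s])+\delta\big).$$
Thus $u$ satisfies the hypothesis of Lemma 9 with constants independent of $N$. We conclude that
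$$E_N([-1-\kappa,1+\kappa])\le C^NE_N.$$

*The doubling inequality.* Use (15) with $h=\kappa$ and $|t|\le1$. Now $B\le C^NE_N$, and $\phi$ is analytic near $[-1,1]$. For $k=N+1$, Cauchy's inequality and Taylor's formula give
$$\frac{\|\phi^{(2k)}\|_{[-1,1]}}{(2k)!}\le C^kE_{k-1}\le C^k\,\frac{\|\phi^{(k)}\|_{[-1,1]}}{k!}.$$
Since $(2k)!/k!\le(2k)^k$, this is (1) for $k>T_0$. No derivative of $\phi$ vanishes identically on $[-1,1]$, so enlarging $A$ covers the remaining $k$. ∎

### C. Proof of Proposition 1

(a) We recall the leave-one-out argument of [12]. Take $m+1$ samples. Let $r_i$ be the residuals of their least squares fit and $h_i\in[0,1]$ their leverages, so that $\sum h_i\le k$. If $h_i<1$, a fit to the other $m$ samples has error $r_i/(1-h_i)$ at the $i$th sample.

In all cases, the error $\epsilon_i$ of that fit after truncation satisfies $(1-h_i)|\epsilon_i|\le|r_i|$ and $|\epsilon_i|\le2M$. Hence $\epsilon_i^2\le r_i^2+8M^2h_i$. Average over $i$ and take expectations. The expected mean of the $r_i^2$ is at most $\inf_{f\in\mathcal H}\mathbf E(f(x)-y)^2$. Subtracting $\mathbf E(f_\rho(x)-y)^2$ proves (a).

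(b) Assume $k\ge1$, and choose $l=\min\{k,m\}$ points at which $\mathcal H$ interpolates arbitrary values. Let $\rho_X$ be uniform on them, and let $y$ be an independent random sign. At a point observed $m_i\ge1$ times, $f_{\mathbf z}$ is the mean of the observed signs. By the Cauchy–Schwarz inequality, its expected squared error there is at least
$$\mathbf E\big[\mathbf 1_{m_i\ge1}/m_i\big]\ge\frac{\mathbf P\{m_i\ge1\}^2}{\mathbf Em_i}\ge(1-e^{-1})^2\frac lm.$$

(c) Let $f\in\mathcal F^r$ have $\delta=\operatorname{dist}(f,\mathcal H)\in(0,1]$. The interpolation theorem for linear functionals [19, p. 385] provides $l\le k+1$ points $t_i$ and numbers $c_i$ such that
$$\sum|c_i|=1,\qquad\sum c_if(t_i)=\delta,\qquad\sum c_ig(t_i)=0\quad(g\in\mathcal H).$$
Give $t_i$ the mass $p_i=(|c_i|+1/l)/2$, and let $y=f(x)$. By Chernoff's bound, each $t_i$ is observed at least $mp_i/2$ times, simultaneously for all $i$, with probability at least $1-le^{-m/(16l)}\ge\frac12$.

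On this event put $\epsilon_i=|f_{\mathbf z}(t_i)-f(t_i)|$. Comparison with a best uniform approximation in (3) gives $\sum|c_i|\epsilon_i^2\le4\delta^2$, while the choice of the $c_i$ gives $\sum|c_i|\epsilon_i\ge\delta$. By the Cauchy–Schwarz inequality, the indices with $\epsilon_i\ge\delta/2$ carry $|c_i|$-weight at least $1/16$. Since $M\ge2$, the error at these points is still at least $\delta/2$ after truncation. The expected risk is therefore at least $\frac12\cdot\frac1{32}\cdot\frac{\delta^2}4$. ∎

### D. Proof of Theorem 3

For (i), choose $R$ with $\mu(\Omega_{[-R,R]})>0$ and combine Theorem 1 with Proposition 1(a).

For (ii), choose $R$ such that $\phi$ is not doubling on $[-R,R]$, and let $\mu$ be uniform on $R\Theta$. By rescaling, take $R=1$. For large $m$, Proposition 1(b) and (c) show that a bound $\mathcal R_m(\mathcal H)\le2Cm^{-2r/(2r+d)}$ implies
$$\dim\mathcal H\le C'm^{\frac d{2r+d}},\qquad e_r(\mathcal H)\le C'm^{-\frac r{2r+d}}.\tag{17}$$
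If $\phi$ is a polynomial on $[-1,1]$, Lemma 5 rules out (17) for every $\mathcal H_n$ once $m$ is large, and (5) follows.

Otherwise, $\dim\mathcal H_n=n$ almost surely. Indeed, the slopes $s_i$ are almost surely distinct. Apply $\prod_{i\ne j}(\partial_2-s_i\partial_1)$, in the sense of distributions, to a relation $\sum_{i\le n}a_i\phi_{\theta_i}=0$. If $a_j\ne0$, we obtain $\phi^{(n-1)}=0$ on an open interval containing $[-1,1]$, a contradiction.

Suppose now that the limit inferior in (5) is positive. For large $n$, choose the largest $m$ with $C'm^{d/(2r+d)}\le n$. On the event in (5), some $\mathcal H_{n'}$ satisfies (17), and then $n'\le n$. Since the spaces are nested, $e_r(\mathcal H_n)\le C''n^{-r/d}$ with probability bounded away from zero. By Theorem 2, $\phi$ is doubling on $[-1,1]$, contrary to our choice. ∎

### E. Proof of Theorem 4

After rescaling, $\phi$ is not infinitely differentiable on $(-1,1)$. Let $\mu$ be uniform on $\Theta$. There are $\chi\in C_c^\infty(-1,1)$, $s>0$ and a sequence $\lambda\to\infty$ such that
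$$\Big|\int\chi(t)\phi(t)e^{-\mathrm i\lambda t}dt\Big|\ge\lambda^{-s}.$$
Put $m=\lfloor\lambda^{1/5}\rfloor$. With probability at least $1-Cm^2\lambda^{-1/2}$, which tends to one, the slopes $s_1,\dots,s_m$ differ pairwise by at least $\lambda^{-1/2}$. We work on this event.

Choose a smooth function $\chi_1$ of integral one, supported in $\{|x'|_1<1\}$, and define
$$\nu_\theta(x)=w_1\,\chi(w\cdot x+b)\,e^{-\mathrm i\lambda(w\cdot x+b)}\chi_1(x').$$
These functions are supported in $X$ and bounded in $L^1$, and $|\int\nu_\theta\phi_\theta|\ge\lambda^{-s}$.

Let $i\ne j$. Along the direction $\mathbf e_2-s_j\mathbf e_1$, the neuron $\phi_{\theta_j}$ is constant, while the phase of $\nu_{\theta_i}$ has derivative at least $\lambda^{1/2}$ in modulus. Repeated integration by parts in this direction gives $|\int\nu_{\theta_i}\phi_{\theta_j}|\le C\lambda^{-s-1}$.

Suppose that $\|\sum_{j\le m}a_j\phi_{\theta_j}\|\le2$. Testing against the $\nu_{\theta_i}$ for which $|a_i|$ is largest gives $\max_j|a_j|\le C\lambda^s$. Lemma 5, with $Y=\{0\}$ and $T=\lceil(s+1)\log\lambda\rceil$, now yields
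$$e_r(\mathcal H_m)\ge c(\log m)^{-r}.$$
For $n\le\sqrt m$, the theorem follows from Proposition 1(c). For $n>\sqrt m$, it follows from Proposition 1(b) and the identity $\dim\mathcal H_n=n$ proved above. ∎

### F. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Take $a=1$ for the first five functions, $a=\frac12$ for the next three, and $a=0$ for the last two. On $J=[-R,R]$ we have
$$\|\phi^{(k)}\|_J\le C^k(k!)^a\qquad(k\ge1).$$
This follows from Cauchy's inequality, with a fixed radius for $a=1$ and radius $\sqrt k$ for $a=\frac12$. It is immediate for $a=0$.

The Maclaurin series of $\tanh$, $\arctan$, $e^{-t^2}$, $\sin$ and $\exp$ show that $|\phi^{(k)}(0)|\ge c^k(k!)^a$ for all large $k$ of one parity. The other functions are obtained from these by dilation, affine changes of the value, integration and multiplication by $t$, which preserve this property.

For $k$ of the other parity, use
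$$|\phi^{(k+1)}(0)|\le2h^{-1}\|\phi^{(k)}\|_J+h\|\phi^{(k+2)}\|_J$$
with $h=c_1^k$ and $c_1$ small. We get $\|\phi^{(k)}\|_J\ge c^k(k!)^a$ for all large $k$. Since $((2k)!/k!)^a\le(2k)^k$, (1) follows. ∎

*Proof of Proposition 3.* Put $a_0=2$, $\lambda_0=0$, and $a_j=e^{-j\lambda_j}$ for $j\ge1$. The series converges locally uniformly on $\mathbf C$, and $\sum_{j\ge1}a_j<1$. Hence $\phi$ is entire, and is bounded and strictly increasing on $\mathbf R$.

Let $\xi$ be a centered normal variable of variance $2$. Then $\phi'(t)=\sum_ia_i\mathbf E\cos((\lambda_i+\xi)t)$. With $I_k=\sum_ia_i\mathbf E|\lambda_i+\xi|^k$, we have
$$\|\phi^{(k+1)}\|_{\mathbf R}\le I_k,\qquad|\phi^{(2k+1)}(0)|=I_{2k}.$$
If $\phi$ were doubling, (6) would give $I_{2k}\le(Ck)^kI_k$ for all $k\ge1$.

Take $k=2^{3^j}=\lambda_j/j$ with $j$ large, and use $\mathbf E|\lambda_i+\xi|^k\le(\lambda_i+2\sqrt k)^k$. The terms of $I_k$ with $i<j$ sum to at most $3(3\sqrt k)^k$, since $\lambda_i\le\sqrt k$. Those with $i>j$ sum to at most $1$, since $\lambda_i\ge k^3$. Moreover,
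$$a_j\lambda_j^k=(e^{-j^2}jk)^k\ge(3\sqrt k)^k.$$
Thus $I_k\le5a_j(2\lambda_j)^k$, whereas $I_{2k}\ge a_j\lambda_j^{2k}$. It follows that $I_{2k}/I_k\ge(jk/2)^k/5$, which exceeds $(Ck)^k$ for large $j$. ∎

## VI. Conclusions

For $d\ge2$, the doubling inequality (1) divides the continuous activation functions into the two classes sought in [1]. With a doubling activation, every sampling density gives the minimax learning rate, without regularization or repeated trials. With any other activation, some uniform distribution loses an unbounded factor along a sequence of sample sizes, however the number of neurons is chosen.

These results concern exact least squares. The proof of Theorem 2 shows that optimality for distributions such as the uniform one on $\Theta$ goes together with nearly dependent neurons, so the results make no claim about numerical stability. Radial neurons and the converse for $d=1$ are also not covered. The example of ELU suggests one further problem.

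**Question 1.** Fix one distribution of full support, such as the standard Gaussian. By Theorem 1, ELM is optimal for every $r$ as soon as $\phi$ is doubling on some interval. What is the exact class of activations with this optimality property, and does it contain a nowhere analytic function?
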